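# Proximal Sampler with Adaptive Directions: Spectral Gap Ω(1/d) for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a proximal sampler can gain from local tuning when the target is an arbitrary log-concave distribution on $\mathbb R^d$, with no smoothness or conditioning assumption. We construct a rule that selects a direction and a step size from the current point, preserves the target exactly, and has spectral gap at least $c/d$ for a universal constant $c>0$. At stationarity, its inner loop uses fewer than four Gaussian proposals on average. The underlying result is a localization lemma for all functions at once: every log-concave measure is a mixture of log-concave measures on lines that retain, on average, a $c/d$ fraction of the variance of every function. In the worst case, the rate is optimal up to a factor $\log^3 d$ among Gibbs samplers with log-concave conditionals and $O(1)$ Gaussian proposals per iteration. If the shape of the proposal is independent of the position, the worst-case gap of such samplers is $O(\log^4 d/d^2)$. These results count iterations and proposals. The rule uses statistics of the target, such as conditional covariances, and we do not bound the cost of computing them.

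## 1 INTRODUCTION

Most Markov chain Monte Carlo methods move by Gaussian proposals, and their speed depends on how these proposals are scaled. One scale rarely suits the whole state space. This has led to samplers that retune themselves at every position (Biron-Lattes et al., 2024; Bou-Rabee et al., 2024). Such samplers are built on the expectation that **local** information gives faster convergence than the best **global** choice of parameters.

General log-concave distributions are a natural test of this expectation, because they may have walls and corners at every scale. For this class, the best known mixing bounds for hit-and-run and for implementable proximal samplers are quadratic in the dimension, even from a warm start and after preconditioning (Kook et al., 2024; Kook & Vempala, 2026; Zhang, 2026). On a product measure, resampling one coordinate at a time has relaxation time $d$. Appendix A.1 reviews further work.

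The proximal sampler (Lee et al., 2021) makes the tuning problem precise. For a target $\pi\propto e^{-f}$, its outer loop draws $y\sim\mathcal N(x,\eta I)$. Its inner loop then samples from $\exp(-f(x)-\|x-y\|^2/2\eta)$ by rejection from a Gaussian. Increasing $\eta$ helps the outer loop until the inner loop stops working. Yuan et al. (2025) choose $\eta$ locally, by testing whether the inner loop is accurate at the current point. They leave open the non-asymptotic performance of such tuning and the geometry that governs it.

We study the best that any valid tuning rule can do. The answer depends on what is tuned. Adapting a scalar step size cannot remove the quadratic dependence on $d$. Adapting the direction reduces it to linear for every log-concave target, and no choice of proposal means and covariances does essentially better in the worst case.

The positive result is geometric. The classical localization lemma (Payne & Weinberger, 1960; Lovász & Simonovits, 1993) splits $\pi$ into one-dimensional pieces tailored to one function. We construct a single random piece $\nu$, with $\mathbf E\nu=\pi$, such that
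$$\operatorname{Var}_\pi\varphi\le Cd\;\mathbf E\operatorname{Var}_\nu\varphi\qquad\text{for every }\varphi\in L^2(\pi).$$
For product measures and coordinate lines, this is the Efron–Stein inequality. We make three contributions.

- For every log-concave $\pi$ and every $r\le d$, we decompose $\pi$ into pieces of dimension at most $r$ that retain a $cr/d$ fraction of every variance (Theorem 4.1). Each piece is $\pi$ restricted to an affine subspace and multiplied by a possibly degenerate Gaussian factor.
- We obtain an exactly invariant proximal sampler with spectral gap at least $c/d$ and fewer than four proposals per iteration on average at stationarity (Theorem 4.2).
- For Gibbs samplers with log-concave conditionals and $O(1)$ Gaussian proposals per iteration, we prove that the worst-case relaxation time is $\Omega(d/\log^3d)$. It is $\Omega(d^2/\log^4d)$ if the proposal shape is independent of the position (Theorems 5.1 and 5.2).

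Our rule is explicit, but it needs exact statistics of restrictions of $\pi$ and runs auxiliary diffusions to their limits. It shows what tuning can achieve. It does not give a faster algorithm in an oracle model.

Section 3 describes the sampler and states the lemmas behind it. Section 4 proves convergence, and Section 5 gives the lower bounds.

## 2 PRELIMINARIES

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$, and our only assumption is the following.

**Assumption 2.1.** The function $f:\mathbb R^d\to(-\infty,\infty]$ is convex and $0<\int e^{-f}<\infty$.

Uniform distributions on convex bodies are included. The letters $c,C$ denote positive universal constants whose values may change. We write $\mu(\varphi)=\int\varphi\,d\mu$, and $\Phi$ for the standard normal distribution function. A measure is isotropic if it has mean zero and identity covariance.

We use the following known facts. In (F1)–(F4), $\mu$ is isotropic and log-concave on $\mathbb R^n$, $n\ge2$, and $X\sim\mu$.

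**(F1)** For locally Lipschitz $F$, $\operatorname{Var}_\mu F\le C\log n\cdot\mu(\|\nabla F\|^2)$ (Klartag, 2023). Hence, if $F$ is 1-Lipschitz, $\mu(|F-\mu(F)|>t)\le Ce^{-ct/\sqrt{\log n}}$ (Gromov & Milman, 1983).

**(F2)** $\operatorname{Var}\|X\|^2\le C_0n$ for a universal $C_0\ge2$ (Klartag & Lehec, 2025).

**(F3)** For unit vectors $e$ outside a set of spherical measure $Ce^{-n^c}$, the ratio of the density of $\langle e,X\rangle$ to the standard normal density is $1+O(n^{-c})$ on $[-n^c,n^c]$ (Eldan & Klartag, 2008).

**(F4)** The density of $\mu$ is at most $C_ne^{-c_n\|x\|}$, with constants depending only on $n$. A log-concave density on $\mathbb R$ with variance $\eta$ is at most $\eta^{-1/2}$ (Lovász & Vempala, 2007).

**(F5)** Let $X$ be log-concave on $\mathbb R$ with variance $\eta$, and let $Y=X+\sqrt\eta\,G$ with $G$ an independent standard normal. Then $\mathbf E\operatorname{Var}(\varphi(X)\mid Y)\ge\operatorname{Var}\varphi(X)/13$. This combines the Poincaré bound $C_P\le12\eta$ (Bobkov, 1999) with the contraction factor $(1+\eta/C_P)^{-1}$ of the Gaussian channel (Chen et al., 2022; Klartag & Ordentlich, 2025).

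**(F6)** If a log-concave measure $\nu$ gives mass at least $2/3$ to a ball of radius $R$, then $\operatorname{tr}\operatorname{Cov}\nu\le CR^2$ (Borell, 1974).

## 3 PROXIMAL SAMPLER WITH ADAPTIVE DIRECTIONS

We keep the two loops of the proximal sampler. The outer loop now makes many observations of the current point, and chooses each one from the results of the earlier ones.

### 3.1 The proximal sampler revisited

Let $U$ be the interior of $\{f<\infty\}$. A **restriction** of $\pi$ is a probability measure with density proportional to $e^{-f-q}$ on an affine subspace $E$ that meets $U$, where $q$ is a convex polynomial of degree at most two. Its **rank** is $\dim E$, and rank zero means a point mass. If $q$ is strictly convex on $E$, this is the usual inner-loop distribution with the step size replaced by a positive semidefinite matrix.

A **rule** for $\pi$ is a random restriction $\nu$ with $\mathbf E\nu=\pi$. It defines a joint law of $(X,\nu)$ by $X\mid\nu\sim\nu$. The associated Gibbs sampler draws $\nu$ given $X=x$ and then draws the next point from $\nu$.

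The transition operator of this sampler is $\varphi\mapsto\mathbf E[\nu(\varphi)\mid X]$. It is self-adjoint and positive semidefinite on $L^2(\pi)$, and its spectral gap is
$$\operatorname{gap}=\inf_{\varphi}\frac{\mathbf E\operatorname{Var}_\nu\varphi}{\operatorname{Var}_\pi\varphi}.\tag{1}$$
The relaxation time is $1/\operatorname{gap}$.

In all our constructions, $\nu$ is the posterior of $X\sim\pi$ given a sequence of observations. The identity $\mathbf E\nu=\pi$ therefore holds automatically. A restriction of a restriction is a restriction, so rules can be composed, and lower bounds on their gaps multiply. All these notions are affine invariant.

### 3.2 Slicing along a random direction

Our basic move reveals one random linear function of $X$, which lowers the dimension from $n$ to $n-1$. If each move lost a fraction $a/n$ of the variance, then about $d^{-a}$ would survive on the final line. We therefore need the sharp constant $a=1$.

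Let $\mu$ be isotropic and log-concave on $\mathbb R^n$. Set
$$\varepsilon=n^{-2/5},\qquad n'=(1+2\varepsilon)n,\qquad T=\log n,\qquad\Omega=\{x:|\|x\|^2-n|\le\varepsilon n\}.$$
By (F1), for large $n$,
$$\mu(\Omega^c)\le e^{-n^{0.09}}.\tag{2}$$

For $\theta\in\mathbb R^n$, let $s(x)=\langle\theta,x\rangle/\sqrt{n'}$, and let $p_\theta$ be the density of $s(X)$. Write $\gamma_1$ for the standard normal density. We call $\theta$ **good** if $|p_\theta/\gamma_1-1|\le n^{-c_1}$ on $[-4T,4T]$. By (F3) and the concentration of $\|\theta\|$, we can fix $c_1>0$ so that $\theta\sim\mathcal N(0,I)$ is good with probability at least $1-n^{-c_1}$ for all large $n$.

**Algorithm 1: Slicing**

1. **Input:** an isotropic $\mu$ on $\mathbb R^n$ and the current point $x$.
2. Draw $\theta\sim\mathcal N(0,I)$. If $\theta$ is not good, return $\mu$.
3. Observe $h_t=t\,s(x)+W_t$, where $W$ is a Brownian motion, until $\tau=\inf\{t:|h_t|\ge T(1+t)\}$.
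4. If $\tau<\infty$, return the measure proportional to $\exp(h_\tau s-\tau s^2/2)\,\mu$.
5. If $\tau=\infty$, return $\mu$ conditioned on the hyperplane $\{s=\lim_th_t/t\}$.

The output is the posterior of $X$ given the observations, so Algorithm 1 is a rule. The stopping time keeps the posterior away from the tails of $p_\theta$, where (F3) gives no information.

**Lemma 3.1.** *There are universal constants $n_0$ and $c_0\in(0,1/2)$ such that the following holds for $n\ge n_0$. Let $\mu'$ be the output of Algorithm 1. If $\mu(\varphi)=0$ and $\mu(\varphi^2)=1$, then*
$$\mathbf E\operatorname{Var}_{\mu'}\varphi\ \ge\ 1-\frac{1+n^{-c_0}}n-\frac{\mu(\varphi\|x\|^2)^2}{n^2}.\tag{3}$$
*Moreover, for every $x\in\Omega$, the output has rank $n-1$ with probability at least $1-n^{-c_0}$.*

*Proof.* See Appendix A.2. □

Slicing thus has the sharp constant, with two exceptions. It can lose too much of the function $\|x\|^2$, and it may make no progress outside $\Omega$.

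### 3.3 Protecting a single function

Each exception involves only one function. A version of the classical localization lemma takes care of it.

**Lemma 3.2.** *Let $\mu$ be a log-concave density on $\mathbb R^n$, let $\psi$ be a Borel function of at most polynomial growth, and let $\delta>0$. There is a rule $\mathrm{Balance}(\mu,\psi,\delta)$ whose output $\nu$ almost surely has rank at most one and satisfies $|\nu(\psi)-\mu(\psi)|\le\delta$.*

*Proof.* We adapt the controlled stochastic localization of Eldan et al. (2022). See Appendix A.3. □

Write $\mathcal D=\mathbf E\operatorname{Var}_\nu\varphi$ for this rule. If $\psi$ has mean zero and variance one, then
$$\mu(\varphi\psi)^2\le2\mathcal D+2\delta^2\mu(\varphi^2).\tag{4}$$
This follows by applying Cauchy–Schwarz to $\mu(\varphi\psi)=\mathbf E\operatorname{Cov}_\nu(\varphi,\psi)+\mathbf E[\nu(\varphi)\nu(\psi)]$.

If $\psi=\mathbf 1_A$, then integrating $\varphi^2\le2(\varphi-\nu(\varphi))^2+2\nu(\varphi)^2$ over $A$ gives
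$$\mu(\varphi^2\mathbf 1_A)\le2\mathcal D+2(\mu(A)+\delta)\,\mu(\varphi^2).\tag{5}$$

Combining (5) with hit-and-run handles bounded dimensions.

**Lemma 3.3.** *For each $n$ there is $c(n)>0$ such that every log-concave density on $\mathbb R^n$ has a rule of rank at most one with gap at least $c(n)$.*

*Proof.* See Appendix A.4. □

### 3.4 Adaptive proximal sampler with direction selection

Algorithm 2 slices repeatedly and restores isotropy after each slice. Occasionally it stops and protects one of the two exceptional functions. A small stopping probability is enough, because balancing keeps a constant fraction of the protected variance, while we need to keep only $r/n$.

**Algorithm 2: Selection of the subspace**

1. **Input:** the target $\pi$, the current point $x$, and a rank $r\ge n_0$. Set $\mu=\pi$.
2. While the rank $n$ of $\mu$ exceeds $r$, pass to coordinates in which $\mu$ is isotropic on $\mathbb R^n$, set $p_n=\frac18\sqrt r\,n^{-3/2}$, and do one of the following.
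   - With probability $p_n$, return $\mathrm{Balance}(\mu,\psi,n^{-3})$, where $\psi$ is $\|\cdot\|^2$ normalized to mean zero and variance one.
   - With probability $p_n$, return $\mathrm{Balance}(\mu,\mathbf 1_{\Omega^c},n^{-3})$.
   - Otherwise, replace $\mu$ by the output of Algorithm 1.
3. Return $\mu$.

Each pass through the loop returns with probability at least $2p_d$. Hence the number of passes is almost surely finite, and Algorithm 2 defines a rule.

**Algorithm 3: Proximal sampler with adaptive directions**

For $k=1,\dots,K$:

1. At the point $x_{k-1}$, run Algorithm 2 with $r=n_0$, followed by the rule of Lemma 3.3. Call the result $\nu$.
2. If $\nu$ is a point mass, set $x_k=x_{k-1}$ and go to the next iteration. Otherwise, let $e$ be the unit direction of its line and $\eta$ its variance.
3. Draw $y\sim\mathcal N(x_{k-1},\eta ee^\top)$.
4. Draw $x_k$ from the measure proportional to $\exp(-\|x-y\|^2/2\eta)\,\nu(dx)$. Use rejection sampling from $\mathcal N(x_y,\eta ee^\top)$, where $x_y$ is the mode of this measure.

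## 4 CONVERGENCE ANALYSIS

We first prove the geometric statement and then apply it to the sampler.

**Theorem 4.1 (Localization for all functions at once).** *Under Assumption 2.1, for every integer $1\le r\le d$ there is a rule of rank at most $r$ such that*
$$\mathbf E\operatorname{Var}_\nu\varphi\ \ge\ \frac{cr}d\operatorname{Var}_\pi\varphi\qquad\text{for all }\varphi\in L^2(\pi).$$
*The constant $c>0$ is universal. For the standard Gaussian, every rule of rank at most $r$ has gap at most $r/d$.*

*Proof.* We may enlarge the universal constant $n_0$. It suffices to analyze Algorithm 2 for $r\ge n_0$. Smaller ranks then follow by composing the case $r=n_0$ with Lemma 3.3.

Let $g_n\ge0$ be the infimum of the gap of Algorithm 2 over all log-concave densities on $\mathbb R^n$. Thus $g_r=1$. Define
$$\kappa_r=\frac1{32C_0},\qquad\kappa_n=(1-\delta_n)\kappa_{n-1},\qquad\delta_n=\frac1n+2p_n+5n^{-1-c_0}.$$
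For $n_0$ large we have $\delta_n\le2/n$. Also $\prod_{j=r+1}^n(1-1/j)=r/n$ and $\sum_{j>r}(2p_j+5j^{-1-c_0})\le\frac12+5/c_0$. It follows that
$$\frac{cr}n\le\kappa_n\le\frac r{32C_0n},\qquad\text{and hence}\qquad\frac{C_0\kappa_{n-1}}n\le\frac r{16n^2}\le\frac{p_n}2.\tag{6}$$
Here $c$ does not depend on $n_0$.

We show by induction that $g_n\ge\kappa_n$. Assume $g_{n-1}\ge\kappa_{n-1}$, and suppose for contradiction that $g_n<\kappa_n$. Put $\Delta=\delta_n\kappa_{n-1}$. Then $g_n+\Delta\le\kappa_{n-1}$, and $\Delta\le p_n/2$ by (6).

Fix an isotropic log-concave $\mu$ on $\mathbb R^n$ and a function $\varphi$ with mean zero and variance one. With $\psi$ as in Algorithm 2, let
$$u=\mu(\varphi\psi)^2,\qquad b=\mu(\varphi^2\mathbf 1_{\Omega^c}).$$
We bound $\mathbf E\operatorname{Var}_\nu\varphi$ by conditioning on the first pass through the loop. By (2), (4) and (5), the two balancing branches together contribute at least
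$$\frac{p_n}2(u+b)-n^{-3}.\tag{7}$$

In the slicing branch, the algorithm starts afresh from $\mu'$. Let $B$ be the event that $\mu'$ still has rank $n$. The rest of the algorithm retains at least a fraction $g_n$ of $\operatorname{Var}_{\mu'}\varphi$ on $B$, and at least a fraction $\kappa_{n-1}\ge g_n+\Delta$ off $B$. Lemma 3.1 and (F2) give
$$\mathbf E\operatorname{Var}_{\mu'}\varphi\ge1-\frac{1+n^{-c_0}+C_0u}n,\qquad\mathbf E[\mathbf 1_B\operatorname{Var}_{\mu'}\varphi]\le\mathbf E[\mathbf 1_B\varphi(X)^2]\le b+n^{-c_0}.$$
This branch has probability $1-2p_n$, so it contributes at least
$$g_n+\Delta-\kappa_{n-1}\Big(2p_n+\frac{1+n^{-c_0}+C_0u}n\Big)-\Delta(b+n^{-c_0}).\tag{8}$$

Add (7) and (8). The coefficients of $u$ and $b$ in the sum are nonnegative, by (6) and $\Delta\le p_n/2$. Using the definition of $\delta_n$ and $\Delta\le2\kappa_{n-1}/n$, we obtain
$$\mathbf E\operatorname{Var}_\nu\varphi\ \ge\ g_n+2\kappa_{n-1}n^{-1-c_0}-n^{-3}.$$
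By (6), the right side is strictly larger than $g_n$ when $n_0$ is large. It does not depend on $\mu$ or $\varphi$, which contradicts the definition of $g_n$. Therefore $g_d\ge\kappa_d\ge cr/d$.

For the last claim, apply (1) to each coordinate function and sum. Every rule then satisfies
$$\operatorname{gap}\le\frac{\mathbf E\operatorname{tr}\operatorname{Cov}\nu}{\operatorname{tr}\operatorname{Cov}\pi}.\tag{9}$$
A restriction of the standard Gaussian with rank at most $r$ has $\operatorname{tr}\operatorname{Cov}\nu\le r$. □

**Theorem 4.2 (Convergence of Algorithm 3).** *Under Assumption 2.1, Algorithm 3 is reversible with respect to $\pi$ and has spectral gap at least $c/d$. In particular, the law $\pi_K$ of $x_K$ satisfies*
$$\chi^2(\pi_K\|\pi)\le(1-c/d)^{2K}\chi^2(\pi_0\|\pi).$$
*At stationarity, the expected number of proposals per iteration is at most $1+\sqrt{2\pi}<4$.*

*Proof.* Steps 1–3 form a rule. Theorem 4.1 and (F5) bound its gap. The $\chi^2$ bound follows because the transition operator is self-adjoint and positive semidefinite.

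Condition on $\nu$, identify its line with $\mathbb R$, and write its density as $e^{-V}$ with $V$ lower semicontinuous. Let $V_\eta(y)=\min_t\{V(t)+(t-y)^2/2\eta\}$. Strong convexity gives the envelope
$$e^{-V(t)-(t-y)^2/2\eta}\le e^{-V_\eta(y)}e^{-(t-x_y)^2/2\eta}.$$
Given $y$, the mean number of proposals is therefore $e^{-V_\eta(y)}$ divided by the density of $y$. Its average over $y$ is $\int e^{-V_\eta}$.

The interval $\{V_\eta<\lambda\}$ is longer than $\{V<\lambda\}$ by at most $2\sqrt{2\eta(\lambda-\min V)}$. Integrating against $e^{-\lambda}d\lambda$ and using (F4) gives
$$\int e^{-V_\eta}\le1+\sqrt{2\pi\eta}\,e^{-\min V}\le1+\sqrt{2\pi}.\qquad\square$$

## 5 LIMITS OF ADAPTATION

Our lower bounds apply to a wider class than the rules above, and they allow unlimited computation in the tuning step.

A **Gaussian-proposal scheme** for $\pi$ is a random triple $(\nu,\gamma,N)$. Here $\nu$ is any log-concave probability measure with $\mathbf E\nu=\pi$, the proposal $\gamma$ is a possibly degenerate Gaussian, $N\ge1$, and
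$$\nu(A)\le N\gamma(A)+\tfrac14\qquad\text{for all Borel }A.\tag{10}$$
Its gap is defined by (1), so (9) still holds.

Condition (10) covers exact and inexact rejection sampling. Suppose an inner loop draws independent proposals from $\gamma$, stops after $N$ draws on average, and returns one of them. By Wald's identity, its output law is at most $N\gamma$. If that law is within $1/4$ of $\nu$ in total variation, then (10) holds.

### 5.1 Comparison with arbitrary adaptive proposals

Algorithm 3 moves along one line at a time. Proposals of higher rank, with freely chosen means and covariances, cannot do much better in the worst case.

**Theorem 5.1.** *For all large $d$ there is a convex body in $\mathbb R^d$ such that every Gaussian-proposal scheme for its uniform distribution satisfies*
$$\operatorname{gap}\le\frac{C\,\mathbf E[N]\log^3d}{d}.$$

*Proof.* See Appendix A.5. □

The ratio $\mathbf E[N]/\operatorname{gap}$ is the number of proposals per relaxation time. By Theorems 4.2 and 5.1, its best possible value on the worst log-concave target lies between $cd/\log^3d$ and $Cd$.

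### 5.2 Comparison with scalar step size adaptation

A scheme has a **position-independent shape** if $\operatorname{Cov}\gamma=\eta\Sigma_0$, where $\operatorname{tr}\Sigma_0=1$ and $\mathbf E[\nu\mid\Sigma_0]=\pi$. The last condition says that $\Sigma_0$ is independent of the current point. The scalar $\eta$ and the mean of $\gamma$ may adapt freely.

This class contains scalar step size rules of the form in Section 3.1, with any fixed preconditioner. It also contains hit-and-run with any fixed law of directions. Indeed, by (F4) and Chebyshev's inequality, a one-dimensional log-concave measure satisfies (10) with $N=19$ and the Gaussian of the same mean and variance.

**Theorem 5.2.** *For all large $d$ there is a polytope in $\mathbb R^d$ with at most $4d$ facets such that every Gaussian-proposal scheme for its uniform distribution with a position-independent shape satisfies*
$$\operatorname{gap}\le\frac{C\,\mathbf E[N^2]\log^4d}{d^2}.$$

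*Proof.* See Appendix A.6. □

## 6 CONCLUSIONS

We have determined, up to logarithms, the best worst-case relaxation time of a locally tuned proximal sampler with $O(1)$ Gaussian proposals per iteration on log-concave targets. It is linear in $d$, and reaching it requires adapting the direction. The proof shows that every log-concave measure satisfies an Efron–Stein inequality along suitable random lines, with a universal constant.

Two questions remain open. The first is whether a comparable rule can be computed from few evaluations of $f$. The second is whether Theorem 4.1 holds with entropy in place of variance, which would give fast convergence from cold starts.

## References

Alev, V. L. and Lau, L. C. Improved analysis of higher order random walks and applications. *STOC*, 2020.

Ball, K. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 327, 1991.

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T., and Bouchard-Côté, A. autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. *AISTATS*, 2024.

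Bobkov, S. G. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

Bou-Rabee, N., Carpenter, B., and Marsden, M. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253, 2024.

Carlen, E., Carvalho, M. C., and Loss, M. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 191, 2003.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Chen, Y. and Eldan, R. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022a.

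Chen, Y. and Eldan, R. Hit-and-run mixing via localization schemes. arXiv:2212.00297, 2022b.

Chen, Y. and Kook, Y. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.

Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Eldan, R. and Klartag, B. Pointwise estimates for marginals of convex bodies. *J. Funct. Anal.*, 254, 2008.

Eldan, R., Koehler, F., and Zeitouni, O. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182, 2022.

Fan, J., Yuan, B., and Chen, Y. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

Fradelizi, M. and Guédon, O. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.*, 204, 2006.

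Gatmiry, K., Kelner, J., and Vempala, S. Sampling polytopes with Riemannian HMC: Faster mixing via the Lewis weights barrier. *COLT*, 2024.

Gromov, M. and Milman, V. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 1983.

Gu, A., Shi, B., and Tian, K. Functional stochastic localization. arXiv:2602.03999, 2026a.

Gu, A., Shi, B., Tian, K., and Yang, H. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026b.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

Hall, P. and Li, K.-C. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 21, 1993.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

Kaufman, D. E. and Smith, R. L. Direction choice for accelerated convergence in hit-and-run sampling. *Oper. Res.*, 46, 1998.

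Klartag, B. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249, 2017.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

Klartag, B. and Lehec, J. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

Klartag, B. and Ordentlich, O. The strong data processing inequality under the heat flow. *IEEE Trans. Inform. Theory*, 71, 2025.

Kook, Y. and Vempala, S. A unified complexity bound for logconcave sampling. arXiv:2606.12694, 2026.

Kook, Y., Vempala, S., and Zhang, M. S. In-and-Out: Algorithmic diffusion for sampling convex bodies. *NeurIPS*, 2024.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

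Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

Payne, L. E. and Weinberger, H. F. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 5, 1960.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

Yuan, B., Fan, J., Liang, J., and Chen, Y. Proximal sampler with adaptive step size. *AISTATS*, 2025.

Zhang, R. Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487, 2026.

## A Appendix

### A.1 Related work

For general log-concave targets, proximal samplers have quadratic warm-start bounds (Kook et al., 2024; Kook & Vempala, 2026). Hit-and-run has the same dimension dependence on convex bodies (Chen & Eldan, 2022b; Zhang, 2026), as do weighted Dikin walks on polytopes (Chen & Kook, 2026). Kaufman & Smith (1998) optimize a fixed law of directions. We know of no earlier chain that resamples along lines and has gap $\Omega(1/d)$ on all log-concave targets.

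Faster methods are known under additional assumptions, such as an explicit polytope description (Gatmiry et al., 2024; Gu et al., 2026b) or a smooth potential (Fan et al., 2023; Chen et al., 2026; Guo et al., 2026). Gu et al. (2026a) develop non-Euclidean proximal samplers. Bou-Rabee et al. (2024) preserve the target by treating tuning parameters as auxiliary variables.

Classical needle decompositions depend on the function being studied (Payne & Weinberger, 1960; Lovász & Simonovits, 1993; Klartag, 2017). Fradelizi & Guédon (2006) handle finitely many functions with pieces of higher dimension. In Theorem 4.1, the decomposition is chosen before the function.

Several tools in our proofs come from earlier work. Stochastic localization is due to Eldan (2013), and formula (1) is the basis of the framework of Chen & Eldan (2022a). Steering the process to preserve one expectation appears in Eldan et al. (2022). Multiplying sharp one-step losses across dimensions is the method of Carlen et al. (2003) and of local-to-global theorems (Alev & Lau, 2020). Computing second moments of random projections from two independent points follows Hall & Li (1993). The body in Theorem 5.1 is a variant of the random polytope of Nazarov (2003), and the body in Theorem 5.2 is that of Ball (1991).

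### A.2 Proof of Lemma 3.1

Throughout, $n$ is larger than a universal constant.

**Progress.** If $|s(x)|\le T/2$, then
$$\Pr(\tau<\infty)\le2\Pr(\exists t:W_t\ge T+Tt/2)=2e^{-T^2}.$$
For $x\in\Omega$, the variable $s(x)$ is a centered Gaussian in $\theta$ with variance at most one. The rank therefore fails to drop with probability at most $n^{-c_1}+2e^{-T^2/8}+2e^{-T^2}$.

**Reduction to a Gaussian reference.** Let $Z$ be the observed path, and set $P\varphi=\mathbf 1_{\{\theta\text{ good}\}}\mathbf E[\varphi(X)\mid\theta,Z]$. Since $\mu(\varphi)=0$,
$$\mathbf E\operatorname{Var}_{\mu'}\varphi=1-\|P\varphi\|_2^2.$$

Fix a good $\theta$, and let $Q$ be the Markov kernel from $s$ to $Z$. Under the prior $\gamma_1$, every posterior of $s$ is either a point mass in $[-T,T]$ or $\mathcal N(\pm T,v)$ with $v=1/(1+\tau)\le1$. Each gives mass at least $1-e^{-T^2}$ to $[-4T,4T]$. Thus
$$p_\theta Q\ \ge\ (1-n^{-c_1})(\gamma_1\mathbf 1_{[-4T,4T]})Q\ \ge\ (1-2n^{-c_1})\,\gamma_1Q.$$

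For $\zeta\in L^2(\mu)$, let $[\zeta]_\theta$ be the density of the image of the signed measure $\zeta\mu$ under $s$. Then $\mathbf E[\zeta(X)\mid\theta,Z]$ is the derivative of $[\zeta]_\theta Q$ with respect to $p_\theta Q$. The last display and conditional Jensen under the prior $\gamma_1$ give
$$\mathbf E[(P\zeta)^2\mid\theta]\le(1+3n^{-c_1})\int\frac{[\zeta]_\theta^2}{\gamma_1}.\tag{11}$$

For $x,x'\in\mathbb R^n$, write
$$\alpha=\frac{\|x\|^2}{n'}-1,\qquad\alpha'=\frac{\|x'\|^2}{n'}-1,\qquad\rho=\frac{\langle x,x'\rangle}{n'},\qquad D=\frac{\|x-x'\|^2}{n'}.$$
Double integrals below are against $\mu\otimes\mu$. By (F4), the first five coordinates of $x-x'$ have a density bounded by a universal constant. Hence
$$\iint D^{-2}\le Cn^2.\tag{12}$$

We split $\varphi$ into three parts:
$$\varphi_1=\varphi\mathbf 1_\Omega,\qquad\varphi_2=\varphi\mathbf 1_{\Omega^c}\mathbf 1_{|s|\le4T},\qquad\varphi_3=\varphi\mathbf 1_{\Omega^c}\mathbf 1_{|s|>4T}.$$

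**The parts outside the shell.** Consider the true posterior of $s$, for a good $\theta$. If $\tau=\infty$, it is a point mass in $[-T,T]$.

If $\tau<\infty$, it is log-concave. On $[-4T,4T]$ it is within a factor two of a multiple of the density of $\mathcal N(\pm T,v)$. At the endpoints of this interval, it is at most $4e^{-9T^2/2v}$ times its value at the Gaussian mean. By log-concavity, it keeps decaying at least at the same average exponential rate beyond the endpoints. Its mass outside $[-4T,4T]$ is therefore at most $Ce^{-T^2}$.

Conditional Cauchy–Schwarz now gives $\|P\varphi_3\|_2\le n^{-5}$.

For $\varphi_2$, Plancherel's identity shows that
$$\mathbf E_\theta\int[\zeta]_\theta^2=\iint\zeta(x)\zeta(x')(2\pi D)^{-1/2}$$
for any fixed $\zeta\ge0$. Apply this with $\zeta=|\varphi|\mathbf 1_{\Omega^c}$. By (11), Hölder's inequality, (12) and (2),
$$\|P\varphi_2\|_2^2\le Ce^{8T^2}\iint_{\Omega^c\times\Omega^c}|\varphi(x)\varphi(x')|D^{-1/2}\le Ce^{8T^2}\sqrt{n\,\mu(\Omega^c)}\le n^{-10}.$$

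**The part inside the shell.** We claim that
$$\mathbf E_\theta\int\frac{[\varphi_1]_\theta^2}{\gamma_1}\le\iint_{\Omega\times\Omega}\varphi(x)\varphi(x')\,k(x,x'),\qquad k=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}.\tag{13}$$
On $\Omega\times\Omega$ we have $\alpha,\alpha'\in[-3\varepsilon,-\varepsilon/2]$ and $1-\rho=(D+|\alpha|+|\alpha'|)/2$. This implies
$$(1-\rho)^2-\alpha\alpha'\ge\varepsilon D/2.\tag{14}$$

To prove (13), replace $s(x)$ by $\sqrt\beta\,s(x)+\sqrt{1-\beta}\,\xi$, where $\beta<1$ and $\xi$ is an independent standard normal. Let $\lambda_\beta$ be the resulting smoothed version of $[\varphi_1]_\theta$. Then
$$\mathbf E_\theta\lambda_\beta(t)^2=\iint\varphi_1(x)\varphi_1(x')\,g_{x,x'}(t,t),$$
where $g_{x,x'}$ is the centered bivariate normal density with variances $1+\beta\alpha$ and $1+\beta\alpha'$ and covariance $\beta\rho$. A Gaussian integral gives
$$\int\frac{g_{x,x'}(t,t)}{\gamma_1(t)}dt=\big((1-\beta\rho)^2-\beta^2\alpha\alpha'\big)^{-1/2}\le\beta^{-1}(\varepsilon D/2)^{-1/2}.$$
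The inequality uses $1-\beta\rho\ge\beta(1-\rho)\ge0$ and (14). By (12), this bound is square integrable, which justifies Fubini's theorem. As $\beta\uparrow1$, $\lambda_\beta\to[\varphi_1]_\theta$ in $L^1$. Fatou's lemma and dominated convergence now prove (13).

Let $k_0=1+\rho+\rho^2+\frac12\alpha\alpha'$. If $x,x'\in\Omega$ and $|\rho|\le\varepsilon$, Taylor's theorem gives $|k-k_0|\le C\varepsilon^3$. By (F1) and (2), all other pairs have total measure at most $3e^{-n^{0.09}}$. By (12) and (14), the $L^4$ norms of $k\mathbf 1_{\Omega\times\Omega}$ and $k_0$ are at most polynomial in $n$. Therefore
$$\|k\mathbf 1_{\Omega\times\Omega}-k_0\|_{L^2(\mu\otimes\mu)}\le C\varepsilon^3=Cn^{-6/5}.$$

Since $\mu(\varphi)=0$ and $n'\ge n$, the right side of (13) is at most
$$\frac{\|\mu(\varphi x)\|^2}n+\frac{\|\mu(\varphi xx^\top)\|_F^2}{n^2}+\frac{\mu(\varphi\|x\|^2)^2}{2n^2}+Cn^{-6/5}.$$
The coordinate functions are orthonormal, so $\|\mu(\varphi x)\|\le1$. For a symmetric matrix $M$, (F1) gives $\operatorname{Var}_\mu(x^\top Mx)\le C\log n\,\|M\|_F^2$. By duality, $\|\mu(\varphi xx^\top)\|_F^2\le C\log n$.

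Combining these bounds with (11) and $\|P\varphi\|_2\le\|P\varphi_1\|_2+2n^{-5}$ proves (3), for any fixed $0<c_0<\min(c_1,1/5)$. □

### A.3 Proof of Lemma 3.2

Write $\mu\propto e^{-f}$, and let $U$ be the interior of its support.

**The process.** For a vector $h$ and a matrix $H\succeq0$, let $\mu_{h,H}\propto\exp(\langle h,x\rangle-\frac12x^\top Hx)\,\mu$. Define the following functions of $(h,H)$:
$$M=\mu_{h,H}(\psi)-\mu(\psi),\qquad b=\operatorname{Cov}_{\mu_{h,H}}(x,\psi),\qquad w=\delta^2-M^2,\qquad A=I-\frac{bb^\top}{\|b\|^2+w^2}.$$
Let $X\sim\mu$, and let $W$ be an independent Brownian motion. Starting from $(0,0)$, observe
$$dh_t=A_t^2X\,dt+A_t\,dW_t,\qquad dH_t=A_t^2\,dt.$$

While $|M|<\delta$ we have $0\prec A\preceq I$, so $H_t\succ0$ for $t>0$. The coefficients are locally Lipschitz where $H\succ0$. They are also Lipschitz near $(0,0)$ within $H\succeq0$, because $\mu$ has exponential tails. Given $X$, they are bounded. The solution thus exists until $|M_t|$ reaches $\delta$.

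By Girsanov's theorem, the posterior of $X$ at time $t$ is $\mu_t=\mu_{h_t,H_t}$. The filtering equation reads $dM_t=\langle A_tb_t,dB_t\rangle$, where $B$ is the innovation Brownian motion. Moreover,
$$\|Ab\|=\frac{\|b\|w^2}{\|b\|^2+w^2}\le\frac{\delta^2-M^2}2.$$
By Itô's formula, $\log\frac{\delta+M_t}{\delta-M_t}$ has bounded drift and diffusion coefficients. Hence $|M_t|<\delta$ for all $t$.

Let $\nu$ be the posterior given the entire path. By martingale convergence, almost surely $\mu_t\to\nu$ weakly and $\mu_t(\psi)\to\nu(\psi)$. So $|\nu(\psi)-\mu(\psi)|\le\delta$. Also $\mathbf E\nu=\mu$, which implies $\nu(U)=1$ almost surely.

**The limit is a restriction.** On $U$ we can write $e^{f-\|x\|^2/2}\mu_t=a_t\Gamma_t$, where $a_t>0$ and $\Gamma_t$ is a Gaussian probability measure with covariance $(I+H_t)^{-1}\preceq I$.

Choose concentric balls $B_1\subset B_2$, centered at a point of $U\cap\operatorname{supp}\nu$, with radii differing by $\sigma>0$ and with $\overline B_2\subset U$. Since $f$ is continuous on $U$, the quantity $a_t\Gamma_t(B_1)$ is bounded below and $a_t\Gamma_t(B_2)$ is bounded above as $t\to\infty$.

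Gaussian isoperimetry gives
$$\Phi^{-1}(\Gamma_t(B_2))\ge\Phi^{-1}(\Gamma_t(B_1))+\sigma.$$
Since $\Phi(z+\sigma)/\Phi(z)\to\infty$ as $z\to-\infty$, it follows that $\Gamma_t(B_1)$ is bounded below. The means of $\Gamma_t$ are then bounded, and $a_t$ is bounded above and below.

Along a subsequence, $a_t\Gamma_t\to a\Gamma$, where $\Gamma$ is a possibly degenerate Gaussian with covariance at most $I$. Thus $\nu=a\,e^{-f+\|x\|^2/2}\,\Gamma$ on $U$, which is a restriction of $\mu$.

**Its rank is at most one.** The matrix $I-A_t^2$ is positive semidefinite with trace at most one. Hence $tI-H_t$ is positive semidefinite with trace at most $t$. At least $n-1$ eigenvalues of $H_t$ are therefore at least $t/2$. The covariance of $\Gamma$ has rank at most one. □

### A.4 Proof of Lemma 3.3

For $n=1$, return $\mu$. Otherwise assume that $\mu$ is isotropic, and let $B=\{\|x\|^2\le8n\}$, so that $\mu(B^c)\le1/8$. We use each of two rules with probability $1/2$. Fix $\varphi$, and subtract a constant so that $\mu(\varphi\mathbf 1_B)=0$.

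The first rule conditions $\mu$ on the line through $X$ in a uniformly random direction. Its Gibbs sampler is hit-and-run, with transition density
$$\frac{2\mu(x')}{|S^{n-1}|\,\|x-x'\|^{n-1}\int_{\ell(x,x')}\mu},$$
where $\ell(x,x')$ is the line through $x$ and $x'$. By (F4), the line integral is bounded in terms of $n$. For $x,x'\in B$, the transition density is therefore at least $c_n\mu(x')$. The retained variance $\mathcal D_1$ satisfies
$$\mathcal D_1\ge\frac{c_n}2\iint_{B\times B}(\varphi(x)-\varphi(x'))^2\,d\mu\,d\mu=c_n\,\mu(B)\,\mu(\varphi^2\mathbf 1_B).$$

The second rule is $\mathrm{Balance}(\mu,\mathbf 1_{B^c},1/8)$. By (5), its retained variance $\mathcal D_2$ satisfies $\mu(\varphi^2\mathbf 1_{B^c})\le2\mathcal D_2+\frac12\mu(\varphi^2)$. Together,
$$\operatorname{Var}_\mu\varphi\le\mu(\varphi^2)\le2\mu(\varphi^2\mathbf 1_B)+4\mathcal D_2\le C_n(\mathcal D_1+\mathcal D_2).\qquad\square$$

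### A.5 Proof of Theorem 5.1

We cut many random caps from a ball. The resulting body has almost all its mass in a thin shell, but occupies only a small fraction of that shell. No widely spread Gaussian can then hit its typical set often.

**The body.** Let
$$\ell=\log d,\qquad\Lambda=30\ell,\qquad W=4\Lambda,\qquad R^2=40W\ell,\qquad t_0=d/\sqrt W.$$
Let $\mathcal P$ be a Poisson process with intensity $\lambda\,\mathcal N(0,I_d)$, where $\lambda\Phi(-\sqrt{d/W})=\Lambda$. With $B$ the ball of radius $\sqrt d$, set
$$K=\{x\in B:\langle a,x\rangle\le t_0\text{ for all }a\in\mathcal P\},\qquad S=K\cap\{\|x\|^2\ge d-W\}.$$

For $\|x\|^2=d-z$, the number of points $a$ that exclude $x$ is Poisson with mean $\lambda\Phi(-t_0/\|x\|)$. By standard Gaussian tail estimates, this mean is at most $\Lambda e^{-z/2W}$ for all $z\ge0$. It is at least $\Lambda/4$ for $0\le z\le2W$.

In particular, $\mathbf E\operatorname{vol}K\ge e^{-\Lambda}\operatorname{vol}B$. So, with probability at least $e^{-\Lambda}/2$,
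$$\operatorname{vol}K\ge\tfrac12e^{-\Lambda}\operatorname{vol}B.\tag{15}$$
With probability at least $1-e^{-d}$, all points of $\mathcal P$ have norm at most $t_0$, and then $K$ contains the unit ball.

**Spread Gaussians miss the typical set.** Let $S'=K\cap\{\|x\|^2\ge d-2W\}$ and $m=d^3$. A half-space that excludes two points of $B$ at distance at least $R$ also excludes their midpoint, for which $z\ge R^2/4$. The mean number of such half-spaces is at most $\Lambda d^{-5}$. By Bonferroni's inequality, any $j\le m$ points at pairwise distances at least $R$ all lie in $S'$ with probability at most $e^{-\Lambda j/5}$.

Call a Gaussian $\gamma$ *spread* if it gives mass at most $d^{-10}$ to every ball of radius $R$. Draw $m$ independent points from such a $\gamma$. Each is within distance $R$ of an earlier one with conditional probability at most $d^{-7}$. Hence
$$\mathbf E[\gamma(S')^m]\le2^md^{-7m/2}+e^{-\Lambda m/10}\le2d^{-3m}.$$
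By Markov's inequality, $\gamma(S')>d^{-2}$ with probability at most $2d^{-m}$.

Consider the laws of $v+MG$, where $G\sim\mathcal N(0,I_d)$ and the entries of $v$ and $M$ lie in $d^{-5}\mathbb Z\cap[-d^4,d^4]$. This net has at most $e^{Cd^2\ell}$ members. By a union bound, we can fix $K$ that satisfies (15), contains the unit ball, and has $\gamma(S')\le d^{-2}$ for every spread member of the net.

**A bound for every Gaussian.** We claim that for every Gaussian $\gamma$ there is a point $x^0$ with
$$\int_S\|x-x^0\|^2\,d\gamma\le C\ell^3.\tag{16}$$
If $\gamma(S)\le2d^{-2}$, take $x^0=0$. Otherwise $\gamma(B)>d^{-2}$. This forces all principal standard deviations $\sigma_i$ of $\gamma$ to be at most $d^3$, and its mean $v$ to satisfy $\|v\|\le d^4$.

We can then couple $X\sim\gamma$ with a vector $X'$ from the net so that $\|X'-(1-1/d)X\|\le d^{-2}$ with probability at least $1-e^{-d}$. On this event, $X\in S$ implies $X'\in S'$, because $K$ is convex and contains the unit ball. So the law of $X'$ is not spread. Consequently, some ball of radius $2R$, with center $z$, has $\gamma$-mass at least $d^{-11}$. This gives
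$$e^{-2}d^{-11}\le\mathbf Ee^{-\|X-z\|^2/2R^2}\le\prod_i(1+\sigma_i^2/R^2)^{-1/2}.$$
Thus at most $C\ell$ of the $\sigma_i$ exceed $R$, and the others satisfy $\sum\sigma_i^2\le CR^2\ell\le C\ell^3$.

Work in the principal coordinates of $\gamma$. If $\sigma_i\le R$, take $x^0_i=v_i$. These coordinates contribute at most $C\ell^3$ to (16).

For any other $i$, condition on the remaining coordinates. Membership in $S$ confines $x_i$ to a set $J=\{t:t^2\in[a,a+W]\}$, and $\int_J|t|\,dt\le W$. Let $g$ be the density of $x_i$.

- If $|v_i|\le\ell\sigma_i$, take $x_i^0=0$. Then $\int_Jt^2g\le W\sup_t|t|g(t)\le CW\ell$.
- If $|v_i|>\ell\sigma_i$, take $x_i^0=v_i$. On $|t-v_i|\le\ell\sigma_i/2$ we have $|t|\ge\sigma_i$, so this range contributes at most $(W/\sigma_i)\sup_t(t-v_i)^2g(t)\le CW$. The remaining range contributes at most $C\sigma_i^2e^{-\ell^2/10}\le1$.

Summing over these at most $C\ell$ coordinates proves (16).

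**The gap.** Let $\pi$ be uniform on $K$. By (15), $\pi(S^c)\le2e^{\Lambda-W/2}=2d^{-30}$. Also $\operatorname{tr}\operatorname{Cov}\pi\ge cd\,(\operatorname{vol}K)^{2/d}\ge cd$, since balls minimize the second moment at fixed volume.

For any scheme, Markov's inequality shows that $\nu(S^c)\le1/100$ except with probability $200d^{-30}$. On that event, (10) and (16) give
$$\nu(\|x-x^0\|^2>u)\le\frac1{100}+\frac14+\frac{CN\ell^3}u.$$
By (F6), $\operatorname{tr}\operatorname{Cov}\nu\le CN\ell^3$. On the exceptional event, $\operatorname{tr}\operatorname{Cov}\nu\le d$. The theorem follows from (9). □

### A.6 Proof of Theorem 5.2

By Kashin (1977), there are unit vectors $u_1,\dots,u_{2d}$ such that
$$\sum_i|\langle u_i,x\rangle|\ge c\sqrt d\,\|x\|\qquad\text{for all }x.\tag{17}$$
Let $V(t)$ be the volume of $\{x:|\langle u_i,x\rangle|\le t_i\text{ for all }i\}$. Choose $t^*\ge0$ to maximize $V$ subject to $\sum_it_i=2d$. Let $K$ be the corresponding polytope and $\pi$ its uniform distribution. By homogeneity,
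$$V(t)\le V(t^*)\Big(\frac{\sum_it_i}{2d}\Big)^d\qquad\text{for all }t\ge0.\tag{18}$$

The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Hence $V(t^*)\ge V(1,\dots,1)\ge c^d$, and so $\operatorname{tr}\operatorname{Cov}\pi\ge cd$. By (17), $K$ lies in a ball of radius $C\sqrt d$.

Condition on $\Sigma_0$, and let $\sigma_i=\|\Sigma_0^{1/2}u_i\|$. Averaging (17) over $x\sim\mathcal N(0,\Sigma_0)$ gives $\sum_i\sigma_i\ge c\sqrt d$. With $w=C\log d/\sqrt d$ for a large $C$, define
$$S=\{x\in K:|\langle u_i,x\rangle|>t_i^*-w\sigma_i\text{ for some }i\}.$$
By (18), $\pi(S^c)\le\exp(-w\sum_i\sigma_i/2)\le d^{-3}$. Since $\mathbf E[\nu\mid\Sigma_0]=\pi$, we have $\nu(S)\ge1/2$ except with probability $2d^{-3}$. On that event, (10) gives $\gamma(S)\ge1/(4N)$.

Nazarov's inequality states that a Gaussian vector $Y\in\mathbb R^p$ with unit coordinate variances satisfies
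$$\Pr(Y\le y+\delta\mathbf 1)-\Pr(Y\le y)\le\delta(\sqrt{2\log p}+2)$$
for all $y$ and $\delta>0$ (Nazarov, 2003; Chernozhukov et al., 2017). If $\eta>0$, apply it under $\gamma$ to the variables $\pm\langle u_i,x\rangle/(\sqrt\eta\,\sigma_i)$ with $\sigma_i>0$. This yields $\gamma(S)\le Cw\sqrt{\log d/\eta}$. In all cases, therefore,
$$\eta\le CN^2\log^3d/d.$$

Suppose $N\le d$. The Gaussian $\gamma$ has total variance $\eta$, so it gives mass at most $1/(12N)$ to the complement of a ball of squared radius $C\eta\log d$. By (10), $\nu$ gives this ball mass at least $2/3$. Then (F6) yields
$$\operatorname{tr}\operatorname{Cov}\nu\le CN^2\log^4d/d.$$
If $N>d$, the same bound holds because $\operatorname{tr}\operatorname{Cov}\nu\le Cd$. The exceptional event adds at most $Cd^{-2}$ to $\mathbf E\operatorname{tr}\operatorname{Cov}\nu$. Applying (9) completes the proof. □
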